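# Gaussian Variational Inference in Function-Space Is Asymptotically Exact for Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in function-space rests on the hope that a posterior which is hard to describe through its parameters is easier to describe through its predictions. For Bayesian neural networks, the function-space evidence lower bound is known to be at least as tight as the usual one, but it has been unclear how much is gained. We show that, for Gaussian approximate posteriors in regression, the gain is asymptotically the whole variational gap. At any depth and for any Lipschitz activation, there is a single Gaussian distribution over the weights whose function-space KL divergence to the exact posterior tends to zero as the widths grow. The same holds for shallow networks in the feature-learning regime, with sample size proportional to width. There, the parameter-space KL divergence of every Gaussian grows at least linearly in the width. Both results follow from a theorem stating that a broad class of mean-field Gibbs measures are approximated in KL divergence by randomly permuted Gaussian vectors. For non-Gaussian likelihoods, one Gaussian can fail, but a mixture whose size does not depend on the width reaches any fixed accuracy.

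## 1 Introduction

The posterior over the weights of a Bayesian neural network (BNN) is complicated, partly because many weight vectors define the same function. Function-space variational inference (Sun et al., 2019; Ma et al., 2019) tries to avoid this by comparing distributions over functions. Burt et al. (2020) showed that the resulting objective is ill-defined when a network is compared with a non-degenerate Gaussian process, or when single hidden layer ReLU networks of different widths are compared. If the prior and the approximate posterior share an architecture, the objective is well-defined, and it is at least as tight as its parameter-space counterpart. Later work has mostly approximated the objective or replaced it (Rudner et al., 2022; Wild et al., 2022). This leaves a basic question open. If the exact function-space objective were optimized over an ordinary variational family, would it recover the posterior?

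Existing results do not answer this. In parameter space, the optimal mean-field posterior of a wide network with an odd activation reverts to the prior (Coker et al., 2022). Kurle et al. (2022) link such failures to invariances of the likelihood, and Rossi et al. (2023) give evidence that variational solutions are much simpler modulo permutations of neurons. Closest to our work, Gelberg et al. (2024) average the approximate posterior over permutations. They show that this improves the bound by a mutual information, but do not determine the gap that remains. Universality results for deep mean-field networks (Foong et al., 2020) concern predictive means and variances, which do not control the objective.

We prove that in regression the answer is yes, as the width grows, for the family of Gaussian distributions over the weights. The convergence is in KL divergence between distributions over entire functions, with no normalization by the width. We treat deep networks in the standard scaling (Theorem 1) and shallow networks in the feature-learning scaling (Theorem 2), and then other likelihoods (Proposition 1). The Gaussians that achieve this are very far from the posterior in parameter space, and the distance disappears once the order of the neurons is forgotten (Theorem 3). All proofs are given in the appendices.

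## 2 Background

We first fix notation, then recall the two variational objectives and the networks we study.

**Notation.** We write $\mathrm{KL}(Q,P)$ for the Kullback-Leibler divergence and $g_*Q$ for the pushforward of $Q$ by $g$. The standard Gaussian on $\mathbb R^p$, and its density, are denoted by $\gamma_p$. Euclidean and Frobenius norms are written $|\cdot|$. For a distribution $Q$ of $(\theta_1,\dots,\theta_n)$, the *shuffled* distribution $\bar Q$ is the law of $(\theta_{\pi(1)},\dots,\theta_{\pi(n)})$, where $\pi$ is an independent uniform permutation.

**Two variational gaps.** Let $g$ map the weights to the function $f\in\mathbb R^{\mathcal X}$, where $\mathcal X=\mathbb R^d$ and $\mathbb R^{\mathcal X}$ carries the product $\sigma$-algebra. Given data $D=\{(x_j,y_j)\}_{j=1}^N$, write $f_X=(f(x_j))_{j\le N}$. Unless stated otherwise, the likelihood is Gaussian:
$$\ell(f_X)=\exp\big(-|f_X-y|^2/2\tau^2\big).$$
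Let $P_\theta$ and $P_{\theta,D}$ be the prior and posterior over weights, and put $P=g_*P_\theta$ and $P_D=g_*P_{\theta,D}$. The function-space evidence lower bound (ELBO) of a distribution $Q_\theta$ over weights is
$$\mathbb E_{Q_\theta}\log\ell-\mathrm{KL}(g_*Q_\theta,P)=\log\mathbb E_P\,\ell-\mathrm{KL}(g_*Q_\theta,P_D).\tag{1}$$
Let $\mathcal Q$ be the family of non-degenerate Gaussians over the weights, and define
$$\mathrm{Gap}_{\rm fun}=\inf_{Q_\theta\in\mathcal Q}\mathrm{KL}(g_*Q_\theta,P_D),\qquad \mathrm{Gap}_{\rm par}=\inf_{Q_\theta\in\mathcal Q}\mathrm{KL}(Q_\theta,P_{\theta,D}).$$
The data processing inequality gives $\mathrm{Gap}_{\rm fun}\le\mathrm{Gap}_{\rm par}$ (Ma et al., 2019; Burt et al., 2020).

**Networks.** Let $\tilde x=(x,1)$. A network with activation $\sigma$ and hidden widths $n_1,\dots,n_L$ is given, in the *standard scaling*, by
$$h^0(x)=\tilde x,\qquad h^l(x)=\big(n_l^{-1/2}\sigma(W^lh^{l-1}(x)),\,1\big),\qquad f(x)=n_L^{-1/2}a^{\mathsf T}\sigma(W^Lh^{L-1}(x)).\tag{2}$$
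The last column of $W^l$ holds the biases, and there is no output bias. In the *feature-learning scaling* (Mei et al., 2018), a single hidden layer network is
$$f(x)=\frac1n\sum_{i=1}^n a_i\,\sigma(w_i\cdot\tilde x).\tag{3}$$
In both cases, all weights are a priori independent and $\mathcal N(0,1)$.

## 3 Tightness of the ELBO in function-space

We begin with deep networks and a fixed data set. We then let the data set grow with the width, and finally change the likelihood.

**Deep networks.**

**Theorem 1.** Consider the network (2) with any depth $L\ge1$, any Lipschitz activation, any data set and any $\tau>0$. Then
$$\mathrm{Gap}_{\rm fun}\to0\qquad\text{as }\min_l n_l\to\infty .$$
More precisely, for every $\delta>0$ there is an $r$ such that, for all large widths, some $Q_\theta\in\mathcal Q$ satisfies $\mathrm{KL}(g_*Q_\theta,P_D)\le\delta$ and has the following form. The blocks $W^1,\dots,W^{L-1},(W^L,a)$ are independent. After an orthogonal change of basis for the inputs of each layer, the covariance of each block is diagonal plus rank at most $r$.

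**Remark 1.** Suppose that $Q_\theta$ maximizes (1) over $\mathcal Q$ up to $o(1)$. Its ELBO is then within $o(1)$ of the log marginal likelihood. By Pinsker's inequality, the total variation distance between $g_*Q_\theta$ and $P_D$ tends to zero. So the predictions are asymptotically those of exact inference, jointly over all inputs.

**Remark 2.** The Gaussians we construct have small variance in a number of directions proportional to the width. Their parameter-space KL divergence to the prior therefore diverges, and the usual ELBO would reject them in favour of the prior itself.

**Feature learning.** In Theorem 1, the posterior predictive converges to a Gaussian process (Hron et al., 2020) and the hidden representations do not adapt to the data. The phenomenon does not depend on this. In the next setting, the posterior of a single neuron has a non-Gaussian limit that depends on the data distribution.

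**Theorem 2.** Consider the network (3), where $\sigma$ is bounded with bounded derivatives of all orders. Fix $\alpha>0$. Let the data be $N=\lfloor\alpha n\rfloor$ independent copies of a pair $(x,y)$, where $x$ is bounded and $y$ has finite moments of all orders. As $n\to\infty$:

(a) $\mathrm{Gap}_{\rm fun}\to0$ in probability.

(b) If $\sigma$ is odd and $\mathbb E[y\,\sigma(w\cdot\tilde x)]\neq0$ for some $w$, then there is a $c>0$ such that $\mathrm{Gap}_{\rm par}\ge cn$ with probability tending to one.

**Remark 3.** The model and the variational family are the same in (a) and (b), and the likelihood is not tempered. Changing the space in which the divergence is measured takes the gap from order at least $n$ to $o(1)$.

**Other likelihoods.** We return to the network (2) and a fixed data set. Under the prior, $f_X$ converges in law to a Gaussian $\mathcal N(0,K)$ as the widths grow (Matthews et al., 2018). Let $\ell:\mathbb R^N\to(0,1]$ be continuous with $-\log\ell(z)\le C(1+|z|^2)$. Let $\pi_\ell\propto\ell\cdot\mathcal N(0,K)$ be the limiting posterior of $f_X$.

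**Proposition 1.**

(a) Fix any depth and Lipschitz activation. For every $\delta>0$ there is a $k$ such that, for all large widths, some mixture $Q_\theta$ of $k$ Gaussians has $\mathrm{KL}(g_*Q_\theta,P_D)\le\delta$.

(b) Let $L=1$ and $\sigma=\tanh$. If $\pi_\ell$ is not Gaussian, then $\liminf\mathrm{Gap}_{\rm fun}>0$.

When $K$ is invertible, part (b) applies to the logistic, probit and Student's $t$ likelihoods. The assumption on the likelihood in Theorem 1 therefore cannot simply be dropped.

## 4 Gaussian Approximation Modulo Permutations

Theorems 1 and 2 rest on a statement about exchangeable distributions that does not involve networks.

**Definition 1.** A density $\mu$ on $\mathbb R^p$ is *decomposable* if, for every $\varepsilon>0$, it is the law of some $\theta=m+s\xi$ with the following properties.

1. The vector $\xi\sim\gamma_p$ is independent of $u=(m,s)$, and $m$ has a Lebesgue density.
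2. The matrix $s$ is diagonal, takes countably many values, and has diagonal entries in $(0,\varepsilon]$.
3. $\mathbb E[k(u,\theta)e^{|\xi|}]<\infty$, where $k(u,\theta)=\mathcal N(\theta;m,s^2)/\mu(\theta)$.

Appendix C shows that $\gamma_p$ is decomposable, as is the limiting law of a neuron in Theorem 2.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(\mu)$. For $\psi\in\mathcal H$, put $X_n(\psi)=n^{-1/2}\sum_{i\le n}\psi(\theta_i)$. We consider the Gibbs measures
$$d\Pi_n=\frac{e^{-U_n}}{Z_n}\,d\mu^n,\qquad U_n=-X_n(\eta_n)+\frac12\int X_n(\phi_x)^2\,\omega_n(dx).\tag{4}$$
We make the following assumptions, as $n\to\infty$ along any sequence of integers.

- **(G1)** The index $x$ ranges over a compact metric space, $\phi_x(\theta)$ is jointly measurable, and $x\mapsto\phi_x\in\mathcal H$ is continuous in $L^8(\mu)$.
- **(G2)** The finite positive measures $\omega_n$ converge weakly to $\omega$.
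- **(G3)** The functions $\eta_n\in\mathcal H$ converge to $\eta$ in $L^8(\mu)$, and $\limsup_n\int e^{2X_n(\eta_n)}d\mu^n<\infty$.

**Theorem 3.** Let $\mu$ be decomposable and assume (G1)–(G3). For every $\delta>0$ there is an $r$ such that, for all large $n$, some Gaussian $Q$ on $(\mathbb R^p)^n$ satisfies
$$\mathrm{KL}(\bar Q,\Pi_n)\le\delta .$$
The covariance of $Q$ is a diagonal matrix with diagonal entries in $(0,\delta]$, plus a positive semi-definite matrix whose rank and trace are at most $r$.

Taking $U_n=0$, the theorem says that an independent sample of size $n$ from $\mu$ is asymptotically indistinguishable from a shuffled Gaussian vector, even if $\mu$ is far from Gaussian.

**The construction.** Draw $u_i=(m_i,s_i)$ independently, freeze them, and let $Q$ be the law of
$$\theta_i=m_i+s_i\Big(\xi_i+\frac1{\sqrt n}\Big[v_0(u_i)+\sum_{l=1}^r\zeta_l\,v_l(u_i)\Big]\Big).\tag{5}$$
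Here the $\xi_i$ and $\zeta_l$ are independent standard Gaussians, and the $v_l$ are bounded vector fields.

Informally, only the empirical distribution of the $\theta_i$ is visible after shuffling. Freezing the $u_i$ removes most of its fluctuations, at a cost in KL divergence that stays bounded in $n$. The shared variables $\zeta_l$ then put fluctuations back, with a covariance that we can choose. We restore the fluctuations that $\Pi_n$ has, and leave out those that the data suppress.

The main work is to compute the KL divergence of the shuffled law, which involves a random permanent. Harchaoui et al. (2024) study this permanent, without the fields $v_l$, in connection with Schrödinger bridges. Han and Niles-Weed (2024) bound the $\chi^2$ divergence of shuffled product measures uniformly in $n$, and Lemma 3 below is an analogue of their spectral bound. We pass from a sharp second moment to $L^2$ approximation as in small subgraph conditioning (Janson, 1995). The new step is to use low-rank Gaussian correlations to bring a bounded divergence down to zero.

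**Conclusions.** For wide networks in regression, Gaussian distributions over the weights are rich enough for exact inference, provided that they are judged in function-space. Burt et al. (2020) proposed linear regression as a benchmark in which errors can be traced to approximations of the objective rather than to the variational family. Theorems 1 and 2 show that nonlinear networks have this property asymptotically. Our results concern the optimum of the exact objective. They give no algorithm for evaluating it and no rate in the width, and the widths our proofs require may be very large.

## Appendix A. Information-theoretic Lemmas

We freely use the data processing inequality, the chain rule and the convexity of the KL divergence. We also need the following standard facts.

**Lemma 1.**

(a) $\mathbb E_QF\le\mathrm{KL}(Q,P)+\log\mathbb E_Pe^F$.

(b) If $\mathrm{KL}(Q_n,P_n)$ is bounded and $P_n(E_n)\to0$, then $Q_n(E_n)\to0$.

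(c) Let $h$ be a square-summable sequence. Let $R$ be symmetric and trace class, with $I-R\succeq cI$ for some $c>0$. On $\mathbb R^{\mathbb N}$, the KL divergence from $\mathcal N(h,I-R)$ to $\mathcal N(0,I)$ is
$$S(h,R)=\tfrac12\big(\|h\|^2-\log\det(I-R)-\operatorname{tr}R\big).$$

*Proof.* Part (a) is the Donsker-Varadhan inequality. Part (b) follows by taking $F=-\mathbf 1_{E_n}\log P_n(E_n)$. For (c), the divergence is the limit of the divergences between the laws of the first $J$ coordinates. Apply the finite-dimensional formula, and use that the trace and the Fredholm determinant are continuous in trace norm. ∎

## Appendix B. Shuffled Gaussians approximate Gibbs measures

### B.1 Preliminaries

Fix a decomposition as in Definition 1 and let $\nu$ be the law of $u$. Then $(u,\theta)$ has density $k$ with respect to $\nu\otimes\mu$. A *field* is a bounded measurable map $u\mapsto v(u)\in\mathbb R^p$. Define
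$$T\psi(u)=\mathbb E[\psi(\theta)\mid u],\qquad Bv(\theta)=\mathbb E[v(u)\cdot\xi\mid\theta],$$
and let $A$ be the restriction of $T^*T$ to $\mathcal H$.

**Lemma 2.** The operator $A$ is trace class and injective, and $\|A\|<1$. The functions $Bv$ are dense in $\mathcal H$. As $\varepsilon\to0$, $A\to I$ strongly.

*Proof.* The kernel of $T$ is $k$, and $\iint k^2\,d\nu\,d\mu=\mathbb E\,k<\infty$. So $T$ is Hilbert-Schmidt and $A$ is trace class. For $\psi\in\mathcal H$,
$$\langle\psi,(I-A)\psi\rangle=\mathbb E\operatorname{Var}(\psi(\theta)\mid u).$$
This is positive when $\psi\ne0$, because the conditional law of $\theta$ has a positive density. Compactness then gives $\|A\|<1$. For Lipschitz $\psi$, the right side is at most $p\varepsilon^2\operatorname{Lip}(\psi)^2$. Lipschitz functions are dense and $0\preceq I-A\preceq I$, so $A\to I$ strongly.

Now suppose that $\psi\in\mathcal H$ either satisfies $T\psi=0$ or is orthogonal to every $Bv$. The second case means that $\mathbb E[\xi\psi(\theta)\mid u]=0$ almost surely. Fix a value $s_0$ that $s$ takes with positive probability, and let
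$$G(m)=\int\psi(\theta)\,\mathcal N(\theta;m,s_0^2)\,d\theta .$$
There is a set $\mathcal S$ of positive Lebesgue measure on which this integral converges absolutely and the relevant conditional expectation vanishes.

Up to a Gaussian factor, $G$ is a Laplace transform. It is therefore analytic, and can be differentiated under the integral, on the interior $O$ of the convex hull of $\mathcal S$. The set $O$ contains almost all of $\mathcal S$. On $O\cap\mathcal S$ we have $G=0$ in the first case and $\nabla G=0$ in the second. In both cases $G$ is constant on $O$. By uniqueness of Laplace transforms, $\psi$ is constant, so $\psi=0$. ∎

By Lemma 2, there is an orthonormal basis $(e_j)$ of $\mathcal H$ with $Te_j=\rho_j\tilde e_j$. Here the $\tilde e_j\in L^2(\nu)$ are orthonormal and have mean zero, $0<\rho_j<1$, and $\sum_j\rho_j^2<\infty$. We identify elements of $\mathcal H$ with their coordinate sequences. Put
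$$Y_{n,j}=n^{-1/2}\sum_{i\le n}\tilde e_j(u_i),\qquad V_n=(X_n(e_j),Y_{n,j})_{j\ge1}.$$
A *test function* is a bounded continuous function of finitely many coordinates.

Under $\nu^n\otimes\mu^n$, the sequence $V_n$ converges in law to $V=(X_j,Y_j)_{j\ge1}$, whose entries are independent standard Gaussians. We write $\mathbb E_0$ for expectation under either of these reference laws.

### B.2 The likelihood ratio of a shuffled product

For a field $v$, let $\kappa_n^v$ be the law of $n$ independent pairs $(u_i,\theta_i)$ with $\theta_i=m_i+s_i(\xi_i+v(u_i)/\sqrt n)$. With respect to $\nu\otimes\mu$, each pair has density
$$k_n(u,\theta)=k(u,\theta)\exp\Big(\frac{v(u)\cdot\xi}{\sqrt n}-\frac{|v(u)|^2}{2n}\Big),\qquad\text{where }\xi=s^{-1}(\theta-m).$$
After shuffling the $\theta_i$, the density with respect to $\nu^n\otimes\mu^n$ is
$$\Lambda_n^v=\frac1{n!}\sum_\pi\prod_{i\le n}k_n(u_i,\theta_{\pi(i)}).$$

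Under the unshifted law, $v(u)\cdot\xi$ has covariance $\langle Bv,\psi\rangle$ with $\psi(\theta)$ and is uncorrelated with functions of $u$. The central limit theorem and Le Cam's third lemma therefore give the joint limit, under $\kappa^v_n$, of the variables $X_n(\psi)$ and $Y_{n,j}$. In this limit $X(\psi)=\sum_j\langle\psi,e_j\rangle X_j$, the $Y_j$ are independent standard Gaussians, and, independently over $j$,
$$X_j\mid Y\sim\mathcal N\big(\rho_jY_j+\langle Bv,e_j\rangle,\ 1-\rho_j^2\big).\tag{6}$$

Divide the $j$th density in (6) by $\gamma_1(X_j)$. A Gaussian integral shows that the second moment of this ratio under $\mathbb E_0$ is
$$(1-\rho_j^2)^{-1}\exp\big(\langle Bv,e_j\rangle^2/(1-\rho_j^2)\big).$$
The partial products of the ratios thus form an $L^2$-bounded martingale. Its limit $\Lambda^v$ is the density of the law (6), and
$$\mathbb E_0(\Lambda^v)^2=\frac{\exp\langle Bv,(I-A)^{-1}Bv\rangle}{\det(I-A)}.\tag{7}$$

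**Lemma 3.** For every field $v$, $\limsup_n\mathbb E_0(\Lambda_n^v)^2\le\mathbb E_0(\Lambda^v)^2$. Moreover, for every $n$,
$$\mathbb E_0[\Lambda_n^v\log\Lambda_n^v]\le\|v\|_\infty^2-\log\det(I-A).\tag{8}$$

*Proof.* Let $T_n:L^2(\mu)\to L^2(\nu)$ have kernel $k_n$. By Definition 1(3) and dominated convergence, $T_n\to T$ in Hilbert-Schmidt norm. Hence the compression $A_n$ of $T_n^*T_n$ to $\mathcal H$ converges to $A$ in trace norm. We have $T_n1=1$ and $T_n^*1=1+h_n/\sqrt n$, where
$$h_n=\sqrt n\;\mathbb E\big[e^{v\cdot\xi/\sqrt n-|v|^2/2n}-1\,\big|\,\theta\big]\to Bv\ \text{ in }\mathcal H,\qquad\|h_n\|^2\le n\big(e^{\|v\|_\infty^2/n}-1\big).\tag{9}$$

Take $n$ so large that $\|A_n\|<1$, and put $b_n=\langle h_n,(I-A_n)^{-1}h_n\rangle$. For $c\in\mathbb R$ and $\psi\in\mathcal H$,
$$\|T_n(c+\psi)\|^2=c^2+\frac{2c}{\sqrt n}\langle h_n,\psi\rangle+\langle\psi,A_n\psi\rangle\le c^2\Big(1+\frac{b_n}n\Big)+\|\psi\|^2 .$$
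Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $T_n^*T_n$. The last display and $T_n1=1$ give $1\le\lambda_0\le1+b_n/n$. By interlacing, for $j\ge1$, $\lambda_j$ is at most the $j$th largest eigenvalue of $A_n$.

The function $\Lambda_n^v$ is the kernel of $T_n^{\otimes n}$ composed with the projection onto symmetric functions. The squared Hilbert-Schmidt norm of this operator is
$$\mathbb E_0(\Lambda_n^v)^2=\sum_{0\le j_1\le\dots\le j_n}\lambda_{j_1}\cdots\lambda_{j_n}\le\lambda_0^n\prod_{j\ge1}\Big(1-\frac{\lambda_j}{\lambda_0}\Big)^{-1}\le\frac{e^{b_n}}{\det(I-A_n)}.$$
The right side converges to (7). When $v=0$, it equals $1/\det(I-A)$ for every $n$.

To prove (8), identify densities with laws. Data processing gives $\mathrm{KL}(\Lambda_n^v,\Lambda_n^0)\le\mathrm{KL}(\kappa_n^v,\kappa_n^0)\le\|v\|_\infty^2/2$. By Lemma 1(a),
$$\mathbb E_0[\Lambda_n^v\log\Lambda_n^v]=\mathrm{KL}(\Lambda_n^v,\Lambda_n^0)+\mathbb E_0[\Lambda_n^v\log\Lambda_n^0]\le2\,\mathrm{KL}(\Lambda_n^v,\Lambda_n^0)+\log\mathbb E_0(\Lambda_n^0)^2.\qquad∎$$

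### B.3 Randomizing the field

Fix fields $v_0,\dots,v_r$, and put $v_\zeta=v_0+\sum_l\zeta_lv_l$ with $\zeta\sim\gamma_r$. Let $Q_{\mathbf u}$ be the Gaussian law (5) given $\mathbf u=(u_1,\dots,u_n)\sim\nu^n$. Then $\Lambda_n=\mathbb E_\zeta\Lambda_n^{v_\zeta}$, as a function of the $\theta_i$, is the density of $\bar Q_{\mathbf u}$ with respect to $\mu^n$.

Similarly, by (6), $\Lambda=\mathbb E_\zeta\Lambda^{v_\zeta}$ is, given $Y$, the density of $\mathcal N(h_Y,I-R)$ with respect to $\mathcal N(0,I)$, where
$$h_Y=Bv_0+\sum_j\rho_jY_je_j,\qquad R=A-\sum_{l=1}^rBv_l\otimes Bv_l.\tag{10}$$
In the next two lemmas, $\chi\ge0$ is a test function of the $Y$ coordinates only.

**Lemma 4.** $\limsup_n\mathbb E[\chi(Y_n)\,\mathrm{KL}(\bar Q_{\mathbf u},\mu^n)]\le\mathbb E[\chi(Y)\,S(h_Y,R)]$.

*Proof.* We first approximate $\Lambda_n$ by a test function. Let $F_J^\zeta$ be the minimum of $J$ and the product of the first $J$ factors of $\Lambda^{v_\zeta}$. This is a test function, and it converges to $\Lambda^{v_\zeta}$ in $L^2$ as $J\to\infty$.

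Since $V_n$ is unchanged by shuffling, (6) gives $\mathbb E_0[\Lambda_n^{v_\zeta}F_J^\zeta(V_n)]\to\mathbb E_0[\Lambda^{v_\zeta}F_J^\zeta(V)]$. Expanding the square and using Lemma 3,
$$\limsup_n\mathbb E_0\big(\Lambda_n^{v_\zeta}-F_J^\zeta(V_n)\big)^2\le\mathbb E_0\big(\Lambda^{v_\zeta}-F_J^\zeta(V)\big)^2=:d_J(\zeta)^2 .$$
The corresponding $L^1$ distance is at most $1+J$ for every $n$, and its limit superior is at most $2$. Let $F_J=\mathbb E_\zeta F_J^\zeta$, which is again a test function. The reverse Fatou lemma and dominated convergence give
$$\limsup_n\mathbb E_0|\Lambda_n-F_J(V_n)|+\mathbb E_0|\Lambda-F_J(V)|\le2\,\mathbb E_\zeta\min(2,d_J(\zeta))\xrightarrow[J\to\infty]{}0.\tag{11}$$

For $b\ge1$, split $z\log z=\Psi_b(z)+\Phi_b(z)$, where $\Psi_b(z)=z\log\min(z,b)$ and $\Phi_b(z)=z\log_+(z/b)$.

The function $\Psi_b$ is uniformly continuous on $[0,\infty)$. So for every $c>0$ there is a $C$ with $|\Psi_b(z)-\Psi_b(z')|\le c+C|z-z'|$. By (11) and the convergence in law of $V_n$,
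$$\mathbb E_0[\chi\,\Psi_b(\Lambda_n)]\to\mathbb E_0[\chi\,\Psi_b(\Lambda)]\le\mathbb E_0[\chi\,\Lambda\log\Lambda]=\mathbb E[\chi\,S(h_Y,R)].$$
The last equality is Lemma 1(c).

The function $\Phi_b$ is convex, and $0\le\Phi_b(z)\le\min(z^2/b,\ 1+z\log z)$. Jensen's inequality, both parts of Lemma 3 and the reverse Fatou lemma give
$$\limsup_n\mathbb E_0\Phi_b(\Lambda_n)\le\mathbb E_\zeta\min\Big(\frac{\mathbb E_0(\Lambda^{v_\zeta})^2}{b},\ C(1+|\zeta|^2)\Big).$$
This tends to zero as $b\to\infty$. Since $\mathbb E[\chi\,\mathrm{KL}(\bar Q_{\mathbf u},\mu^n)]=\mathbb E_0[\chi\,\Lambda_n\log\Lambda_n]$, the lemma follows. ∎

Let $M=\int\phi_x\otimes\phi_x\,\omega(dx)$. This is a positive semi-definite trace class operator on $\mathcal H$.

**Lemma 5.** As $n\to\infty$,
$$\mathbb E\big[\chi(Y_n)\,\mathbb E_{Q_{\mathbf u}}U_n\big]\to\mathbb E\Big[\chi(Y)\Big(-\langle h_Y,\eta\rangle+\tfrac12\langle h_Y,Mh_Y\rangle+\tfrac12\operatorname{tr}\big(M(I-R)\big)\Big)\Big],$$
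$$\log Z_n\to\tfrac12\langle\eta,(I+M)^{-1}\eta\rangle-\tfrac12\log\det(I+M).$$

*Proof.* Under $\kappa_n^v$, the $\theta_i$ are independent with density $1+h_n/\sqrt n$ with respect to $\mu$. So $X_n(\psi)$ has mean $\langle h_n,\psi\rangle$, and its fourth central moment is at most $C\,\mathbb E\psi(\theta_1)^4$. By (9) and Cauchy-Schwarz,
$$\mathbb E_{\kappa_n^v}X_n(\psi)^4\le C(1+\|v\|_\infty^4)\,e^{2\|v\|_\infty^2/n}\,\|\psi\|_{L^8}^4 .$$
Setting $v=v_\zeta$ and integrating over $\zeta$ gives $\mathbb E\,\mathbb E_{Q_{\mathbf u}}X_n(\psi)^4\le C\|\psi\|_{L^8}^4$ for all large $n$.

Together with (6), this bound shows that the $\chi$-weighted first and second moments of $X_n(\psi)$ converge. Their limits are
$$\mathbb E[\chi\,\langle h_Y,\psi\rangle]\qquad\text{and}\qquad\mathbb E\big[\chi\,\big(\langle h_Y,\psi\rangle^2+\langle\psi,(I-R)\psi\rangle\big)\big].$$
The same bound makes these moments equicontinuous in $\psi$ on bounded subsets of $L^8$. The convergence is therefore uniform on compact subsets, and the first claim follows from (G1)–(G3).

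Under $\mu^n$, we have $\mathbb E|X_n(\psi)^2-X_n(\psi')^2|\le\|\psi-\psi'\|\,\|\psi+\psi'\|$. Replace $x\mapsto\phi_x$ by a map that is constant on each cell of a fine finite partition into $\omega$-continuity sets. This changes $U_n$ by an arbitrarily small amount in $L^1$, uniformly in $n$. The central limit theorem then shows that $U_n$ converges in law to $U=-X(\eta)+\frac12\int X(\phi_x)^2\omega(dx)$, with $X$ standard Gaussian.

By (G3), $e^{-U_n}\le e^{X_n(\eta_n)}$ is bounded in $L^2$ for large $n$. Hence $Z_n\to\mathbb E_0e^{-U}$, and diagonalizing $M$ gives the stated value. ∎

### B.4 Proof of Theorem 3

Put $h_*=(I+M)^{-1}\eta$ and $R_*=M(I+M)^{-1}$, and suppose that $\mathbb E\chi(Y)=1$. Since $U_n$ is symmetric,
$$\mathrm{KL}(\bar Q_{\mathbf u},\Pi_n)=\mathrm{KL}(\bar Q_{\mathbf u},\mu^n)+\mathbb E_{Q_{\mathbf u}}U_n+\log Z_n .$$
Adding the limits in Lemmas 4 and 5, we obtain
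$$\limsup_n\mathbb E\big[\chi(Y_n)\,\mathrm{KL}(\bar Q_{\mathbf u},\Pi_n)\big]\le\tfrac12\mathbb E\big[\chi(Y)\,\langle h_Y-h_*,(I+M)(h_Y-h_*)\rangle\big]+G(R),\tag{12}$$
where
$$2G(R)=\operatorname{tr}\big(M(I-R)\big)-\operatorname{tr}R-\log\det(I-R)-\log\det(I+M).$$
We have $G(R_*)=0$, and $G$ is continuous at $R_*$ in trace norm. Four successive choices make (12) as small as we wish.

1. Choose $\varepsilon\le\sqrt\delta$ so that $AR_*A$ is close to $R_*$ in trace norm. This is possible because $R_*$ is trace class and $A\to I$ strongly.
2. Since $R_*\preceq I$, we have $A-AR_*A\succeq A-A^2\succeq0$. This trace class operator is thus a limit, in trace norm, of finite sums $\sum_l\psi_l\otimes\psi_l$. By Lemma 2 we may take $\psi_l=Bv_l$. Then $R$ in (10) is close to $AR_*A$, and hence to $R_*$.
3. Choose $v_0$ with $Bv_0$ close to $h_*$.
4. For small $c>0$, choose $J$ with $\sum_{j>J}\rho_j^2\le c$. Let $\chi$ be a function of $Y_1,\dots,Y_J$ supported on $\sum_{j\le J}Y_j^2\le c$. Then $\mathbb E[\chi\,\|h_Y-Bv_0\|^2]\le2c$.

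We may therefore assume that (12) is at most $\delta/2$. As $\mathbb E\chi(Y_n)\to1$, for all large $n$ some $\mathbf u$ satisfies $\mathrm{KL}(\bar Q_{\mathbf u},\Pi_n)\le\delta$.

By (5), the covariance of $Q_{\mathbf u}$ is $\operatorname{diag}(s_1^2,\dots,s_n^2)$ plus a positive semi-definite matrix. That matrix has rank at most $r$ and trace at most $\varepsilon^2\sum_l\|v_l\|_\infty^2$. Enlarging the constant $r$ completes the proof. ∎

## Appendix C. The law of a neuron is decomposable

**Proposition 2.** The density $\gamma_p$ is decomposable for every $p$. So is
$$\mu(a,w)\propto\gamma_1(a)\,\gamma_q(w)\,e^{a\,t(w)},$$
whenever $t:\mathbb R^q\to\mathbb R$ is bounded with bounded derivatives of all orders.

### C.1 Preliminaries

Let $\mathcal P_\lambda$ denote convolution with $\mathcal N(0,\lambda I)$ on $\mathbb R^q$. Put $\beta_i=2^{-i}$ and $J=q+1$.

**Lemma 6.** Let $0<\varepsilon\le1\le b$. Suppose that $F\ge1/b$, and that $F$ and its derivatives up to order $2J$ are continuous and bounded by $b$. Then
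$$F=\sum_{i:\,\beta_i\le\varepsilon}\mathcal P_{\beta_i^2}F_i,\qquad\text{where}\quad 0\le F_i\le C\,b^{2J+1}\beta_i^{2J}$$
and $C$ depends only on $q$ and $\varepsilon$.

*Proof.* Let $D_\lambda=\sum_{j<J}(-\lambda\Delta/2)^j/j!$, where $\Delta$ is the Laplacian. Then
$$\frac{d}{d\lambda}\,\mathcal P_{\lambda-\lambda_0}D_\lambda F=\mathcal P_{\lambda-\lambda_0}\,\frac\Delta2\,\frac{(-\lambda\Delta/2)^{J-1}}{(J-1)!}F .$$
Integrate from $\lambda_0=\beta_i^2$ to $\beta_{i-1}^2$. This shows that $E_i=D_{\beta_i^2}F-\mathcal P_{3\beta_i^2}D_{\beta_{i-1}^2}F$ satisfies $|E_i|\le C_0b\beta_i^{2J}$, where $C_0$ depends only on $q$.

Let $i_0$ be the least $i$ with $\beta_i\le\min(\varepsilon,c/b)$, for a small constant $c=c(q)$. Set $F_i=0$ for $i<i_0$, and
$$F_{i_0}=D_{\beta_{i_0}^2}F-\sum_{i>i_0}C_0b\beta_i^{2J},\qquad F_i=E_i+C_0b\beta_i^{2J}\quad(i>i_0).$$
For $i>i_0$ we have $0\le F_i\le2C_0b\beta_i^{2J}$. If $c$ is small, then $|F_{i_0}-F|\le C(q)\,b\beta_{i_0}^2\le1/b$. Hence $0\le F_{i_0}\le2b\le Cb^{2J+1}\beta_{i_0}^{2J}$.

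Finally, the sum telescopes:
$$\sum_{i\le k}\mathcal P_{\beta_i^2}F_i=\mathcal P_{\beta_k^2}D_{\beta_k^2}F-\sum_{i>k}C_0b\beta_i^{2J}\xrightarrow[k\to\infty]{}F.\qquad∎$$

### C.2 Proof of Proposition 2

*The Gaussian case.* Let $\theta\sim\gamma_1$ and $z\mid\theta\sim\mathcal N(\theta,\beta^2)$, with $\beta\le1$. Then $\theta\mid z\sim\mathcal N(m,s^2)$, where $m=z/(1+\beta^2)$ and $s^2=\beta^2/(1+\beta^2)$.

With $\xi=(\theta-m)/s$, the ratio in Definition 1 is $k_\beta=s^{-1}e^{(\theta^2-\xi^2)/2}$. Since $\xi\mid\theta\sim\mathcal N(s\theta,1-s^2)$, we have $\mathbb E[e^{-\xi^2/4}\mid\theta]\le e^{-s^2\theta^2/6}$. So for $c,c'\ge0$,
$$\mathbb E\big[k_\beta\,e^{c|\xi|+c'|\theta|}\big]\le\frac{C_c}s\int e^{-s^2\theta^2/6+c'|\theta|}\,d\theta<\infty.\tag{13}$$
When $c'=0$, this is $O(\beta^{-2})$. Taking $\beta\le\varepsilon$ in each coordinate shows that $\gamma_p$ is decomposable.

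*The tilted case.* Take $\varepsilon\le1$ and let $F^z(w)=\exp\big(z\,t(w)-\varepsilon^2t(w)^2/2\big)$. Then
$$e^{a\,t(w)}=\int F^z(w)\,\mathcal N(z;a,\varepsilon^2)\,dz .$$
Lemma 6 applies to $F^z$ with $b=e^{C(1+|z|)}$. It gives functions $0\le F_i^z\le e^{C'(1+|z|)}\beta_i^{2J}$, which are measurable in $z$. Give $(a,w,z,i,z')$ the joint density proportional to
$$\gamma_1(a)\,\mathcal N(z;a,\varepsilon^2)\;\gamma_q(w)\,\mathcal N(z';w,\beta_i^2I)\;F_i^z(z').$$

The marginal of $(a,w)$ is $\mu$. Given $(z,i,z')$, the coordinates of $(a,w)$ are independent, with the conditional Gaussian laws found above. This proves properties 1 and 2 of Definition 1.

The ratio $k$ is a constant times $e^{-a\,t(w)}$ times the product of the one-dimensional ratios. Also $|z|\le2(|a|+|\xi_a|)$, where $\xi_a$ is the $a$-coordinate of $\xi$. Bounding $F_i^z$ and applying (13) in each coordinate,
$$\mathbb E[k\,e^{|\xi|}]\le C\sum_{i\ge0}\beta_i^{2J}\beta_i^{-2q}<\infty.\qquad∎$$

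## Appendix D. One Gaussian suffices at any depth

We prove Theorem 1. The idea is to make the lower layers nearly deterministic on the training inputs, while they still resemble the prior after shuffling. The top of the network then behaves like a single hidden layer network.

Fix $\varepsilon\in(0,1)$. We call a quantity *negligible* if the limit superior of its absolute value, as $\min_ln_l\to\infty$, tends to zero with $\varepsilon$. Constants $C$ and $C_1$ do not depend on $\varepsilon$ or on the widths. Inequalities are asserted for widths that are large enough, given $\varepsilon$.

### D.1 Construction

Let $H^l$ be the matrix with columns $h^l(x_1),\dots,h^l(x_N)$. Put $\Gamma_0=H^0$ and $p_1=d+1$. For $l\ge1$, put $p_{l+1}=N$ and
$$K_l=\mathbb E_{w\sim\gamma_{p_l}}\big[\sigma(\Gamma_{l-1}^{\mathsf T}w)\,\sigma(\Gamma_{l-1}^{\mathsf T}w)^{\mathsf T}\big],\qquad\Gamma_l=(K_l+\mathbf 1\mathbf 1^{\mathsf T})^{1/2}.$$
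Under the prior, the law of large numbers applied layer by layer shows that $f_X$ converges in law to $\mathcal N(0,K)$, with $K=K_L$.

We apply Theorem 3 with tolerance $\varepsilon$ once for each layer, and take the resulting Gaussians to be independent.

- For $l<L$, use the target $\gamma_{p_l}^{n_l}$. This gives a Gaussian matrix $\Omega^l\in\mathbb R^{n_l\times p_l}$, with law $Q^l$.
- For $l=L$, use $\mu=\gamma_{1+p_L}$ and $\phi_j(a,w)=a\,\sigma((\Gamma_{L-1}^{\mathsf T}w)_j)$ for $j\le N$. Let $\eta_n=\tau^{-2}\sum_jy_j\phi_j$, and let $\omega_n$ be $\tau^{-2}$ times counting measure. Condition (G3) holds because this fixed function $\eta_n$ has mean zero and a finite moment generating function near the origin. We obtain a Gaussian $(a,\Omega^L)$, with law $Q^L$.

The target for the last layer is proportional to $\ell(\tilde f)\,\mu^{n_L}$, where $\tilde f=n_L^{-1/2}\sigma(\Omega^L\Gamma_{L-1})^{\mathsf T}a$. Its normalizer $\tilde Z=\int\ell(\tilde f)\,d\mu^{n_L}$ converges to $\int\ell\,d\mathcal N(0,K)>0$. So does the evidence $Z=\mathbb E_P\ell$. Theorem 3 gives
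$$\mathrm{KL}(\bar Q^L,\mu^{n_L})+\frac{\mathbb E|\tilde f-y|^2}{2\tau^2}\le\varepsilon-\log\tilde Z\le C.\tag{14}$$
Applying Lemma 1(a) with $F$ equal to a quarter of the squared norm, we get $\mathbb E|\Omega^l|^2\le Cn_l$ for all $l$, and $\mathbb E|a|^2\le Cn_L$.

For $l<L$, let $\tilde H^l$ be the matrix $n_l^{-1/2}\sigma(\Omega^l\Gamma_{l-1})$ with a row of ones appended.

**Lemma 7.** For $1\le l<L$, there is a deterministic matrix $O_l\in\mathbb R^{(n_l+1)\times N}$ with orthonormal columns such that $\mathbb E|\tilde H^l-O_l\Gamma_l|^2$ is negligible.

*Proof.* Let $\hat H$ be the value of $\tilde H^l$ when $\Omega^l$ is replaced by its mean. Since $\sigma$ is Lipschitz,
$$\mathbb E|\tilde H^l-\hat H|^2\le C\operatorname{tr}\operatorname{Cov}(\Omega^l)/n_l\le C\varepsilon .$$
The Gram matrix $(\tilde H^l)^{\mathsf T}\tilde H^l$ is unchanged by shuffling the rows of $\Omega^l$. Under $\gamma_{p_l}^{n_l}$ it converges in probability to $\Gamma_l^2$. By Lemma 1(b), it does so under $Q^l$ too.

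Hence some realization of $\tilde H^l$ is within $C\sqrt\varepsilon$ of $\hat H$ and has Gram matrix within $\varepsilon$ of $\Gamma_l^2$. It follows that $|\hat H^{\mathsf T}\hat H-\Gamma_l^2|\le C\sqrt\varepsilon$. Take a polar decomposition $\hat H=O_l(\hat H^{\mathsf T}\hat H)^{1/2}$, and use the continuity of the matrix square root. ∎

Put $O_0=I$. Let the $G^l$ be independent standard Gaussian matrices, and set
$$W^l=\Omega^lO_{l-1}^{\mathsf T}+G^l(I-O_{l-1}O_{l-1}^{\mathsf T}).$$
Let $Q_\theta$ be the law of $(W^1,\dots,W^L,a)$. In an orthonormal basis extending the columns of $O_{l-1}$, the matrix $W^l$ consists of $\Omega^l$ followed by independent standard Gaussian columns. So $Q_\theta$ is a non-degenerate Gaussian of the form stated in Theorem 1. For every fixed vector $e$,
$$\mathbb E|W^le|^2\le C_1n_l|e|^2.\tag{15}$$

### D.2 The outputs are close

**Lemma 8.** Under $Q_\theta$, $\mathbb E|f_X-\tilde f|^2$ is negligible.

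*Proof.* Let $\Xi_l=H^l-O_l\Gamma_l$, so that $\Xi_0=0$. Then $W^lH^{l-1}=\Omega^l\Gamma_{l-1}+W^l\Xi_{l-1}$, and $W^l$ is independent of $\Xi_{l-1}$. By (15),
$$\mathbb E|H^l-\tilde H^l|^2\le C\,\mathbb E|\Xi_{l-1}|^2 .$$
Lemma 7 and induction show that $\mathbb E|\Xi_{L-1}|^2$ is negligible.

Now condition on the layers below $L$. Write $n=n_L$ and $W=W^L$, and let $e$ be the $j$th column of $\Xi_{L-1}$. Then $f(x_j)-\tilde f_j=a\cdot c$, where
$$c=n^{-1/2}\big[\sigma(Wh^{L-1}(x_j))-\sigma(Wh^{L-1}(x_j)-We)\big],\qquad|c|^2\le C|We|^2/n .$$

Let $\varrho=(a\cdot c)^2/|c|^2$, with $\varrho=0$ when $c=0$. This variable is unchanged by shuffling the rows of $(a,W)$. If $(a,W)$ were standard Gaussian, we would have $\mathbb Ee^{\varrho/4}\le\sqrt2$. By (14), the shuffled law of $(a,W)$ has KL divergence at most $C$ to the standard Gaussian. Lemma 1(a) therefore gives $\mathbb E\varrho\le C$.

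The Gaussian vector $We$ has covariance at most $(1+r)|e|^2I$. By (15) and Gaussian concentration, the event $E=\{|We|^2>4C_1n|e|^2\}$ has probability at most $\exp(-C_1n/(2+2r))$. Hölder's inequality and the equivalence of Gaussian moments now give
$$\mathbb E(a\cdot c)^2\le C|e|^2\,\mathbb E\varrho+\frac Cn\,\mathbb E\big[\mathbf 1_E|a|^2|We|^2\big]\le C|e|^2\big(1+n\,\mathbb P(E)^{1/2}\big)\le C|e|^2 .$$
Summing over $j$ and averaging over the lower layers proves the lemma. ∎

### D.3 Proof of Theorem 1

Apply an independent uniform permutation to the neurons of each hidden layer, and let $\hat Q_\theta$ be the law of the resulting weights. The function is unchanged, so $g_*\hat Q_\theta=g_*Q_\theta$.

Condition on the weights and permutations of all layers below $l$. The permuted $l$th block is then the row-shuffled block with its columns in a fixed order. By orthogonal invariance, its KL divergence to the standard Gaussian equals that of $\bar Q^l$. Conditioning only on the permuted lower weights cannot increase the average divergence, by convexity. The chain rule thus gives
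$$\mathrm{KL}(\hat Q_\theta,P_\theta)\le(L-1)\varepsilon+\mathrm{KL}(\bar Q^L,\mu^{n_L}).$$
By data processing and (14),
$$\begin{aligned}\mathrm{KL}(g_*Q_\theta,P_D)&\le\mathrm{KL}(\hat Q_\theta,P_\theta)+\frac{\mathbb E|f_X-y|^2}{2\tau^2}+\log Z\\&\le L\varepsilon+\frac{\mathbb E|f_X-y|^2-\mathbb E|\tilde f-y|^2}{2\tau^2}+\log\frac Z{\tilde Z}.\end{aligned}$$
The middle term is negligible by Lemma 8, (14) and Cauchy-Schwarz. The last term tends to zero. Taking $\varepsilon$ small in terms of $\delta$ completes the proof. ∎

## Appendix E. One Gaussian suffices under feature learning

### E.1 The posterior as a Gibbs measure

For a square-integrable function $\lambda$ of $(x,y)$, put $t_\lambda(w)=\mathbb E[\lambda(x,y)\,\sigma(w\cdot\tilde x)]$. Consider the functional
$$\lambda\mapsto\log\int e^{a\,t_\lambda(w)}\,d\gamma_{d+2}-\mathbb E[\lambda y]+\frac{\tau^2}{2\alpha}\mathbb E\lambda^2 .$$
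It is continuous, differentiable and strongly convex, so it has a minimizer $\lambda$. Put
$$t=t_\lambda,\qquad\mu\propto e^{a\,t(w)}\gamma_{d+2},\qquad f_*(x)=\int a\,\sigma(w\cdot\tilde x)\,d\mu .$$
The stationarity condition is $\lambda=\alpha(y-f_*(x))/\tau^2$. Since $x$ is bounded, $t$ is bounded with bounded derivatives of all orders. So $\mu$ is decomposable, by Proposition 2.

Define $\phi_x=a\,\sigma(w\cdot\tilde x)-f_*(x)$ and $\psi_{x,y}=\tau^{-2}(y-f_*(x))\,\phi_x$, both in $\mathcal H$. Condition (G1) holds by dominated convergence.

We have $f(x)=f_*(x)+X_n(\phi_x)/\sqrt n$. By stationarity, $a\,t(w)$ differs from $\alpha\,\mathbb E\psi_{x,y}$ by a constant. Expand the squares in the likelihood and change the reference measure from $\gamma_{d+2}^n$ to $\mu^n$. This shows that $P_{\theta,D}$ is the measure $\Pi_n$ in (4), with
$$\eta_n=\frac1{\sqrt n}\Big(\sum_{j\le N}\psi_{x_j,y_j}-\alpha n\,\mathbb E\psi_{x,y}\Big),\qquad\omega_n=\frac1{\tau^2n}\sum_{j\le N}\delta_{x_j}.$$

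### E.2 Proof of Theorem 2

We use four facts about the random data.

- The sequence $\eta_n$ is tight in $\mathcal H$, by the central limit theorem in Hilbert space.
- $\mathbb E\|\eta_n\|_{L^{16}}^{16}$ is bounded, by the Marcinkiewicz-Zygmund inequality and Fubini's theorem.
- With probability tending to one, $|\eta_n(a,w)|\le C\sqrt n\,(1+|a|)$ for all $(a,w)$. This follows from the law of large numbers for $|y_j|$.
- The measures $\omega_n$ converge weakly, in probability, to a multiple $\omega$ of the law of $x$.

Fix $c_0>0$. For large $n$, there are therefore events $E_n$ of probability at least $1-c_0$ with the following properties. On $E_n$, the function $\eta_n$ lies in a fixed compact subset of $\mathcal H$ and in a fixed ball of $L^{16}$, and it satisfies the pointwise bound above. Also, $\omega_n$ is within a deterministic $o(1)$ of $\omega$ in a metric for weak convergence.

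Since $\eta_n$ has mean zero, on $E_n$ we have
$$\int e^{2X_n(\eta_n)}d\mu^n\le\Big(1+\frac2n\int\eta_n^2\,e^{2C(1+|a|)}\,d\mu\Big)^n\le C'.\tag{16}$$

*Part (a).* Choose any data set in $E_n$ for each $n$. Every subsequence has a further subsequence along which $\eta_n$ converges in $L^2$. By interpolation, it then converges in $L^8$. Conditions (G1)–(G3) hold along this subsequence. Since $g_*Q=g_*\bar Q$, data processing and Theorem 3 give $\mathrm{Gap}_{\rm fun}\to0$ along it.

Hence $\mathrm{Gap}_{\rm fun}\to0$ uniformly on $E_n$. As $c_0$ is arbitrary, (a) follows.

*Part (b).* Jensen's inequality gives $\log Z_n\ge-\int U_n\,d\mu^n\ge-C$. By Lemma 1(a) and (16), $\mathbb E_QX_n(\eta_n)\le\frac12\mathrm{KL}(Q,\mu^n)+C$ on $E_n$. So every Gaussian $Q$, with single-neuron marginals $q_1,\dots,q_n$, satisfies
$$\mathrm{KL}(Q,\Pi_n)\ge\tfrac12\mathrm{KL}(Q,\mu^n)-C\ge\tfrac12\sum_i\mathrm{KL}(q_i,\mu)-C\ge\frac n2\inf_{q\text{ Gaussian}}\mathrm{KL}(q,\mu)-C .$$
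Weak limits of Gaussians are Gaussian. By Pinsker's inequality, the infimum is thus positive unless $\mu$ is Gaussian. It does not depend on $c_0$.

Suppose that $\mu$ is Gaussian. Then $t$ is a bounded polynomial, hence constant. Since $\sigma$ is odd, so is $t$, and therefore $t=0$. Then $f_*=0$, and $0=t(w)=\alpha\tau^{-2}\,\mathbb E[y\,\sigma(w\cdot\tilde x)]$ for all $w$. This contradicts the hypothesis. ∎

## Appendix F. Non-Gaussian likelihoods

### F.1 Proof of Proposition 1(a)

Consider finite sums $\ell'=\sum_{i\le k}c_i\ell_i$, where $c_i>0$ and each $\ell_i$ is a Gaussian likelihood with a common noise variance $\tau^2$. Riemann sums for the convolutions $\ell*\mathcal N(0,\tau^2I)$, with $\tau\to0$, give such sums that are bounded by $2$ and converge pointwise to $\ell$. By dominated convergence, one of them has $\mathrm{KL}(\pi_{\ell'},\pi_\ell)\le\delta/2$. Fix it.

The posterior $P'$ for $\ell'$ is a mixture of the posteriors $P^i$ for the $\ell_i$. By Theorem 1, there are Gaussians $Q^i$ with $\mathrm{KL}(g_*Q^i,P^i)\to0$. Let $Q_\theta$ be their mixture, with the same weights. By convexity, $\mathrm{KL}(g_*Q_\theta,P')\to0$. In particular, under $Q_\theta$, $f_X$ converges in law to $\pi_{\ell'}$.

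Apply Lemma 1(a) with $F=|f_X|^2\,\mathbf 1\{|f_X|>b\}/4\tau^2$. This gives
$$\mathbb E_{Q^i}F\le o(1)+\log\Big(1+C\sup_{|z|>b}e^{|z|^2/4\tau^2}\ell_i(z)\Big),$$
and the supremum tends to zero as $b\to\infty$. So $|f_X|^2$ is uniformly integrable. The function $\log(\ell'/\ell)$ is continuous and grows at most quadratically. Hence
$$\mathrm{KL}(g_*Q_\theta,P_D)=\mathrm{KL}(g_*Q_\theta,P')+\mathbb E_{Q_\theta}\log\frac{\ell'}{\ell}+\log\frac{\mathbb E_P\ell}{\mathbb E_P\ell'}\to\mathrm{KL}(\pi_{\ell'},\pi_\ell)\le\frac\delta2.\qquad∎$$

### F.2 Proof of Proposition 1(b)

We use three known results. In the last two, a polynomial of degree at most $k$ in countably many independent standard Gaussians means an element of the sum of the Wiener chaoses of orders $0,\dots,k$.

1. Suppose that in a single hidden layer tanh network no $a_i$ is zero, and the functions $w_i\cdot\tilde x$ are non-constant and distinct up to sign. Among such networks, the function determines the weights up to permutations and sign changes $(a_i,w_i)\mapsto(-a_i,-w_i)$ (Sussmann, 1992).
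2. The set of laws of Gaussian polynomials of degree at most $k$ is closed under weak convergence (Herry et al., 2024, Theorem 1.2).
3. A Gaussian polynomial $F$ of degree exactly $k\ge1$ satisfies $\mathbb P(|F|>b)\ge\exp(-Cb^{2/k})$ for all large $b$ (Janson, 1997, Theorem 6.12).

Suppose that Gaussians $Q_\theta\in\mathcal Q$ achieve $\mathrm{KL}(g_*Q_\theta,P_D)\to0$ along some sequence of widths $n$. We show that $\pi_\ell$ is Gaussian.

Take $\mu=\gamma_{d+2}$ and $\phi_j=a\tanh(w\cdot\tilde x_j)$, so that $f(x_j)=X_n(\phi_j)$. Let $\psi=a\,q(w)$, where $q$ is an odd polynomial. Then $X_n(\psi)$ is invariant under the finite group in result 1, whose hypothesis holds almost everywhere. So $X_n(\psi)$ agrees almost everywhere with a measurable function of $f$. For measurability, apply the Lusin-Souslin theorem to the injective map from a Borel fundamental domain to the values of $f$ at rational inputs.

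By Pinsker's inequality, $X_n(\psi)$ has the same limit in law under $Q_\theta$ as under the posterior. By the central limit theorem, this limit is the law of $X(\psi)$ when the standard Gaussian law of $X$ is reweighted by $\ell(X(\phi_1),\dots,X(\phi_N))$. Since $\ell$ is bounded, the limit has sub-Gaussian tails.

Under $Q_\theta$, however, $X_n(\psi)$ is a Gaussian polynomial whose degree is bounded in $n$. By result 2, its limit is the law of a Gaussian polynomial. By result 3, that polynomial has degree at most one. So $X(\psi)$ is Gaussian under the reweighted law.

Every linear combination of the $\phi_j$ is an $L^2(\mu)$ limit of such functions $\psi$, and the reweighting is bounded. Hence every linear combination of the $X(\phi_j)$ is Gaussian under the reweighted law. This says that $\pi_\ell$ is Gaussian. ∎
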